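# A short proof of the risk bound for kernel machines with missing covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give an elementary proof of the excess risk bound of Liu and Goldberg (2023) for doubly robust kernel classifiers with covariates missing at random. First, we identify the convex augmented risk as an ordinary surrogate risk with added label noise. Second, we control the estimation error by one exponential moment, computed by completing a square. The resulting bound has explicit constants, needs no entropy condition, and allows the working models to be fitted on the training sample. For a fixed tuning parameter it gives the published theorem under the published assumptions. For a tuning parameter that varies with the sample size, it gives the theorem under the bound on the imputation error that the published proof uses. A counterexample shows that the printed assumption does not suffice in that case.

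**MSC2020 subject classifications:** Primary 62H30; secondary 62D10.

**Keywords and phrases:** Missing covariates, kernel machines, double robustness, label noise, oracle inequality.

## 1. Introduction

A classifier must often be trained on records in which some covariates are absent. For example, a costly measurement may be taken only on subjects selected by an initial screening. When the covariates are missing at random, one can reweight the complete cases or impute the missing values. Augmented inverse probability weighting (Robins et al., 1994) combines the two, but its negative weights destroy the convexity of a surrogate loss. Convexity can be restored by reversing the label of each negatively weighted point, as Zhao et al. (2019) did for treatment rules.

Liu and Goldberg (2023), hereafter LG, constructed such a kernel machine for missing covariates. Their main result, Theorem 4.3, bounds its excess classification risk when either the propensity model or the imputation model is correct. Their proof treats the two cases separately. It then verifies a variance condition and applies a lemma of Bartlett et al. (2006) that rests on Talagrand's inequality, together with an entropy bound for local Rademacher averages from Steinwart and Scovel (2007). We know of no other proof.

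Several methods are available for complete data. Write $n$ for the sample size and $\lambda$ for the tuning parameter. Steinwart and Christmann (2008, Sect. 6.4) give a short stability argument, but its error $1/(\lambda\sqrt n)$ is too large to recover LG's bound. Steinwart et al. (2006) and Sridharan et al. (2008) use local Rademacher averages, and the latter obtain the order $1/(\lambda n)$. Klochkov and Zhivotovskiy (2021) reach this order up to a logarithm through concentration for stable algorithms; see also Nguyen-Cung and Nguyen (2026).

In this paper, we prove LG's bound from one identity and one moment inequality. The identity covers both cases of double robustness at once. The inequality is applied to the sample and then, conditionally on the sample, to the imputations. Both are proved in full. We use no covering numbers, chaining, peeling or variance condition, and the only tail bound is Markov's inequality.

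The techniques have clear precedents. Symmetrization and contraction inside the exponential moment of a process with a negative quadratic term appear in Lecué and Rigollet (2014) and Kanade et al. (2022); see also Liang et al. (2015). The closest argument is that of Puchkin and Zhivotovskiy (2023), who treat more general losses in finite dimension and finish by peeling and chaining. The contraction principle is that of Ledoux and Talagrand (1991, Theorem 4.12). Moving along a segment and bounding the norm by the regularized excess risk are used by Steinwart et al. (2006). The calibration step is due to Bartlett et al. (2006), and absorbing weights into a distribution is familiar from Zadrozny et al. (2003).

One qualification is necessary. When $\lambda$ depends on $n$, Theorem 4.3 of LG is false as printed: it assumes a rate for distribution functions, whereas its proof uses that rate for integrals of the loss. Our finite-sample bound assumes neither rate. We deduce the printed theorem for fixed $\lambda$ and the corrected theorem for arbitrary $\lambda_n$, and we give a counterexample to the uncorrected one.

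Section 2 fixes the notation. Section 3 defines the estimator and gives the identity. Section 4 states the risk bounds, and Section 5 concludes. Appendix A contains the proofs. Appendix B examines the rate assumptions.

## 2. Notation and preliminaries

Let $Y\in\mathcal Y=\{-1,1\}$, and let $X=(X_1,X_2)$ take values in a compact set $\mathcal X=\mathcal X_1\times\mathcal X_2\subset\mathbb R^{d_1}\times\mathbb R^{d_2}$. Their joint law is $\mathrm P$. With $\operatorname{sign}(0)=1$, put $\mathcal R(f)=\mathrm P\{Y\ne\operatorname{sign}f(X)\}$, and let $\mathcal R^*$ be its infimum over measurable $f$.

Let $k$ be a universal kernel with $k(x,x)\le1$. That is, $k$ is continuous and its reproducing kernel Hilbert space $\mathcal H$ is dense in $C(\mathcal X)$. Write $\|\cdot\|$ for the norm of $\mathcal H$ and $\Phi(x)=k(\cdot,x)$. Then $f(x)=\langle f,\Phi(x)\rangle$ and $\|f\|_\infty\le\|f\|$. The space is separable, so the suprema of continuous processes below are measurable.

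The indicator $R$ equals one when $X_2$ is observed and zero otherwise. The sample $D$ consists of $n$ independent copies of $(R,X_1,RX_2,Y)$. Let $\pi^0=\mathrm P(R=1\mid X_1,Y)$, and let $F^0$ be the conditional law of $X_2$ given $(X_1,Y)$. Their estimators $\widehat\pi$ and $\widehat F$ may be arbitrary measurable functions of $D$. Let $\pi^*$ and $F^*$ be deterministic targets for these estimators. All the conditional laws are carried by $\mathcal X_2$, and we usually suppress the arguments $(X_1,Y)$.

**Assumption 1.** *Given $(X_1,Y)$, the variables $R$ and $X_2$ are independent.*

**Assumption 2.** *The functions $\pi^*$ and $\widehat\pi$ take values in $[c_\ell,1]$, where $c_\ell>0$.*

**Assumption 3.** *The loss $\phi:\mathbb R\to[0,\infty)$ is convex and differentiable at zero, with $\phi(0)=1$ and $\phi'(0)<0$.*

These are contained in Assumptions 1, 4 and 3 of LG, whose losses are nonnegative. They are in force throughout. Let $C_\phi(\beta)$ be any Lipschitz constant of $\phi$ on $[-\beta,\beta]$. Double robustness refers to the following alternatives.

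**Condition 1.** $F^*=F^0$.

**Condition 2.** $\pi^*=\pi^0$.

## 3. Convex augmented loss

### 3.1. The estimator

For a propensity score $\pi$ and a law $G$ on $\mathcal X_2$, the loss (3.9) of LG can be written as

$$
L(\pi,G,f)=\frac R\pi\,\phi\{Yf(X)\}+\Big|1-\frac R\pi\Big|\int\phi\{(1-2R)Yf(X_1,z)\}\,dG(z).\tag{3.1}
$$

For $\pi\in[c_\ell,1]$, this is the integral of $\phi\{yf(x)\}$ against a positive measure on $\mathcal X\times\mathcal Y$ of mass at most $2/c_\ell$. Let $L_i$ denote the loss of subject $i$.

Given $D$, draw $m\ge1$ imputations from $\widehat F(\cdot\mid X_{1i},Y_i)$ for each subject, all independently. Let $G_i$ be their empirical law. Define

$$
\mathcal R_\phi(f)=\mathrm EL(\pi^*,F^*,f),\qquad \widehat{\mathcal R}_\phi(f)=\frac1n\sum_{i=1}^nL_i(\widehat\pi,G_i,f).
$$

For $\lambda>0$, the doubly robust kernel machine $\widehat f$ minimizes $\lambda\|f\|^2+\widehat{\mathcal R}_\phi(f)$ over $\mathcal H$. Let $\mathcal R_\phi^*$ be the infimum of $\mathcal R_\phi$ over measurable functions, and let $f_\lambda$ minimize

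$$
J(f)=\lambda\|f\|^2+\mathcal R_\phi(f)-\mathcal R_\phi^*
$$

over $\mathcal H$. Both minimizers exist because the objectives are continuous and strongly convex. Strong convexity also gives

$$
J(f)-J(f_\lambda)\ge\lambda\|f-f_\lambda\|^2.\tag{3.2}
$$

The approximation error is

$$
a(\lambda)=\inf_{f\in\mathcal H}\{\lambda\|f\|^2+\mathcal R_\phi(f)\}-\inf_{f\in\mathcal H}\mathcal R_\phi(f),
$$

which tends to zero with $\lambda$. We record a standard consequence of universality.

**Lemma 3.1.** *We have $\inf_{\mathcal H}\mathcal R_\phi=\mathcal R_\phi^*$, and hence $J(f_\lambda)=a(\lambda)$.*

### 3.2. Representation by label noise

Let $X^*=(X_1,X_2^*)$, where $X_2^*$ has law $F^*$ given $(X_1,Y)$. Define a measure on $\mathcal X$ and a constant by

$$
\nu(A)=\mathrm E\{\pi^0(1/\pi^*-1)I(X^*\in A)\},\qquad \kappa=1+2\nu(\mathcal X)\in[1,2/c_\ell].
$$

**Lemma 3.2.** *Under Condition 1 or Condition 2, every measurable $f$ satisfies*

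$$
\mathcal R_\phi(f)=\mathrm E\phi\{Yf(X)\}+\int\{\phi(f)+\phi(-f)\}\,d\nu.
$$

Thus the augmentation adds points that carry both labels equally often. Such points favor no classifier over another.

## 4. Theoretical results

### 4.1. Fisher consistency

For $t\in[-1,1]$, the calibration function (4.1) of LG is

$$
\psi(t)=\sup_{s\in\mathbb R}\Big\{1-\frac{1+t}2\phi(s)-\frac{1-t}2\phi(-s)\Big\}.
$$

It is even and convex, takes values in $[0,1]$, and vanishes at zero. It is therefore nondecreasing on $[0,1]$. It is positive for $t>0$, because the expression in braces vanishes at $s=0$ and has derivative $-t\phi'(0)>0$ there.

**Theorem 4.1.** *Under Condition 1 or Condition 2, every measurable $f$ satisfies*

$$
\psi\Big\{\frac{\mathcal R(f)-\mathcal R^*}\kappa\Big\}\le\frac{\mathcal R_\phi(f)-\mathcal R_\phi^*}\kappa.
$$

*In particular, every minimizer of $\mathcal R_\phi$ attains the Bayes risk.*

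**Remark 4.1.** Under Condition $j$, LG use the function

$$
c_j(x)=1+2\,\mathrm E\Big\{\pi^0\Big(\frac1{\pi^*}-1\Big)\frac{dF^*}{dF^0}(X_2)\,\Big|\,X=x\Big\}.
$$

Since $\kappa=\mathrm Ec_j(X)$, we have $1\le\inf c_j\le\kappa\le\sup c_j$. Theorem 4.1 therefore implies both inequalities of their Theorem 4.2. It does not require $dF^*/dF^0$ to exist.

### 4.2. Excess risk

The next lemma contains all the probability that we need.

**Lemma 4.1.** *Let $\varphi:\mathbb R\to\mathbb R$ be $C$-Lipschitz. Let $\mu_1,\dots,\mu_n$ be independent random positive measures on $\mathcal X\times\mathcal Y$ of mass at most $W$. Put*

$$
\ell_i(f)=\int\varphi\{yf(x)\}\,d\mu_i,\qquad \Delta(f)=\frac1n\sum_{i=1}^n\{\mathrm E\ell_i(f)-\ell_i(f)\}.
$$

*For fixed $f_0\in\mathcal H$ and $\gamma>0$, let*

$$
Z=\sup_{f\in\mathcal H}\{\Delta(f)-\Delta(f_0)-\gamma\|f-f_0\|^2\}.
$$

*Then $\mathrm Ee^{\theta Z}\le\sqrt2$, where $\theta=n\gamma/(4C^2W^2)$.*

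From now on, write $\beta=\lambda^{-1/2}$ and $C=C_\phi(\beta)$. We measure the errors of the working models by $\delta_\pi=\sup_{x_1,y}|\widehat\pi-\pi^*|$ and

$$
\delta_F=\frac1{C\beta}\,\sup_{x_1,y}\,\sup_{\|f\|\le\beta}\Big|\int\phi\{f(x_1,z)\}\,d(\widehat F-F^*)(z\mid x_1,y)\Big|.
$$

**Theorem 4.2.** *For all $n,m\ge1$ and $\lambda,b>0$, with probability at least $1-e^{-2b}$,*

$$
\min\{1,J(\widehat f)\}\le a(\lambda)+\frac{8C(\delta_F+\delta_\pi)}{c_\ell^2\sqrt\lambda}+\frac{128C^2(1+4b)}{c_\ell^2\lambda n}.\tag{4.1}
$$

*Under Condition 1 or Condition 2, the left side is at least $\psi[\{\mathcal R(\widehat f)-\mathcal R^*\}/\kappa]$.*

### 4.3. Rate of convergence

Let $\delta_K$ be the largest absolute difference between the distribution functions of $\widehat F$ and $F^*$, regarded as functions on $\mathbb R^{d_2}$, over all $(x_1,y)$. Assumption 6 of LG asks that

$$
\delta_K=\mathrm O_p(n^{-\rho_1}),\qquad\delta_\pi=\mathrm O_p(n^{-\rho_2})\tag{4.2}
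$$

for some $\rho_1,\rho_2>0$. Put $\rho=\min(\rho_1,\rho_2)$. Their Theorem 4.3 asserts that, under Condition $j$ and with probability at least $1-e^{-2b}$,

$$
\frac1{\inf c_j}\,\psi\Big\{\frac{\mathcal R(\widehat f)-\mathcal R^*}{\sup c_j}\Big\}\le a(\lambda)+\mathrm O_p(C\lambda^{-1/2}n^{-\rho})+\epsilon_{n,\lambda,b}.\tag{4.3}
$$

Here $\epsilon_{n,\lambda,b}$ is a maximum of four terms. We need only two of them:

$$
12c_pC_{1,\lambda}^{p/2}(c_\lambda\varepsilon)^{1/2-p/4}\Big(\frac{C_{2,p}}n\Big)^{1/2}\qquad\text{and}\qquad\frac{36Qc_\lambda b}n,\tag{4.4}
$$

where

$$
c_\lambda=\frac2\lambda\Big\{\frac{(2c_u+4)C}{c_\ell}+2M\sqrt\lambda\Big\}^2,\qquad C_{1,\lambda}=M\sqrt{c_\lambda/2},\qquad M^2=\frac{4+c_u}{c_\ell}.
$$

In these formulas, $c_u$ bounds the propensity scores from above, $Q$ is an unspecified absolute constant, and $c_p,\varepsilon>0$ are constants. The numbers $p\in(0,2]$ and $C_{2,p}$ come from LG's assumption that the unit ball of $\mathcal H$ has empirical $L_2$ entropy at most $C_{2,p}\eta^{-p}$ at scale $\eta$. In particular, $C_{2,p}$ may be enlarged.

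In their display (C.25), LG pass from (4.2) to a bound on integrals of the loss. In the conditional form needed for weights that depend on $(X_1,Y)$, this bound reads

$$
\delta_F=\mathrm O_p(n^{-\rho_1}).\tag{4.5}
$$

They cite Lemma 4.2 of Liu and Goldberg (2020), whose arXiv version concerns a smooth parametric model.

**Corollary 4.1.** *Assume (4.2) and either Condition 1 or Condition 2.*

*(i) If $\lambda$ is fixed, then (4.3) holds.*

*(ii) If $\lambda=\lambda_n$ is arbitrary and (4.5) holds, then (4.3) holds with $Q=1$. For $b<1/5$, we take $C_{2,p}$ large enough in terms of $p$ and $\varepsilon$.*

*(iii) Suppose that (4.5) holds and that $C_\phi(t)=\mathrm O(t^q)$ as $t\to\infty$. If $\lambda\to0$ and $\lambda^{(q+1)/2}n^{\min(\rho,1/2)}\to\infty$, then $\mathcal R(\widehat f)\to\mathcal R^*$ in probability.*

**Remark 4.2.** Theorem 4.4 of LG claims consistency when $\lambda\to0$ and $\lambda^{(q+2)/2}n^\rho\to\infty$. Its proof also uses $\lambda^{q+2}n\to\infty$, which is automatic for $\rho\le1/2$. Together these requirements imply the one in (iii).

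The last two results show when (4.5) holds, and that neither additional requirement can simply be omitted.

**Lemma 4.2.** *The following hold uniformly in $\lambda$.*

*(i) $\delta_F\le\sup_{x_1,y}\int|d\widehat F-dF^*|$.*

*(ii) For every $\eta>0$ there is a constant $N_\eta$ such that $\delta_F\le2\eta+N_\eta\delta_K$.*

*(iii) If $\mathcal X_2$ is finite, or if $d_2=1$ and $\Phi$ is Lipschitz (as for a Gaussian kernel), then $\delta_F$ is at most a constant times $\delta_K$. In these cases (4.2) implies (4.5).*

**Proposition 4.1.** *(i) Without (4.5), both (4.3) and consistency can fail under all the printed assumptions of LG, with $\lambda=n^{-1/4}$ and $\rho=1/2$.*

*(ii) Even if $\delta_F=\delta_\pi=0$, both models are correct, and the entropy bound holds with $p=2$, the conditions $\lambda\to0$ and $\lambda^{(q+2)/2}n^\rho\to\infty$ do not imply consistency for large $\rho$.*

## 5. Concluding remarks

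Double robustness enters the proof only through Lemma 3.2. Inequality (4.1) holds whether or not a working model is correct, and it uses only that each subject contributes a positive measure of bounded mass. A natural next step is to look for an identity like Lemma 3.2 under other patterns of missingness.

## Appendix A: Proofs

### A.1. Proof of Lemma 3.1

*Proof.* By (3.1), $\mathcal R_\phi(f)$ is the integral of $\phi\{yf(x)\}$ against a finite measure. Suppose it is finite, and let $f_N$ be $f$ truncated at $\pm N$. Convexity gives $\phi(yf_N)\le\max\{1,\phi(yf)\}$, so $\mathcal R_\phi(f_N)\to\mathcal R_\phi(f)$ by dominated convergence. Each $f_N$ is an $L_1$ limit of continuous functions bounded by $N$, and these are uniform limits of elements of $\mathcal H$. The risks converge in both steps because $\phi$ is locally Lipschitz. □

### A.2. Proof of Lemma 3.2

*Proof.* Condition on $(X_1,Y)$ and put $r=\pi^0/\pi^*$. By Assumption 1, the conditional mean of $L(\pi^*,F^*,f)$ is

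$$
r\int\phi(Yf)\,dF^0+(1-\pi^0)\int\phi(Yf)\,dF^*+(r-\pi^0)\int\phi(-Yf)\,dF^*.
$$

If $F^*=F^0$ or $r=1$, this equals

$$
\int\phi(Yf)\,dF^0+(r-\pi^0)\int\{\phi(f)+\phi(-f)\}\,dF^*.
$$

Take expectations. □

### A.3. Proof of Theorem 4.1

*Proof.* Add to $\mathrm P$ one copy of $\nu$ with label $1$ and one with label $-1$, and divide by $\kappa$. Write $\widetilde{\mathrm E}$ for expectation under the resulting law. Its surrogate risk is $\mathcal R_\phi(f)/\kappa$ by Lemma 3.2, and its classification risk is $\{\mathcal R(f)+\nu(\mathcal X)\}/\kappa$. Hence, with $t=\widetilde{\mathrm E}(Y\mid X)$ and $A=\{\operatorname{sign}f\ne\operatorname{sign}t\}$,

$$
\{\mathcal R(f)-\mathcal R^*\}/\kappa=\widetilde{\mathrm E}(|t|I_A).
$$

The infimum of the conditional surrogate risk is $1-\psi(t)$. Near-minimizers can be chosen measurably among the rationals, so $\mathcal R_\phi^*/\kappa=\widetilde{\mathrm E}\{1-\psi(t)\}$. On $A$ we have $tf\le0$, and therefore

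$$
\widetilde{\mathrm E}\{\phi(Yf)\mid X\}\ge\phi(tf)\ge1+\phi'(0)tf\ge1.
$$

Using Jensen's inequality for the last step,

$$
\{\mathcal R_\phi(f)-\mathcal R_\phi^*\}/\kappa\ge\widetilde{\mathrm E}\{\psi(t)I_A\}=\widetilde{\mathrm E}\psi(|t|I_A)\ge\psi\{\widetilde{\mathrm E}(|t|I_A)\}.\qquad\square
$$

### A.4. Proof of Lemma 4.1

*Proof.* Let $w_i$ be the mass of $\mu_i$. Draw $(x_i,y_i)$ from $\mu_i/w_i$, independently over $i$ and arbitrarily if $w_i=0$. An atom of mass $w_i$ at this point has conditional mean $\mu_i$. By Jensen's inequality, it suffices to prove the lemma for these atoms.

Put $s=2CW/\gamma$ and

$$
\varphi_i(t)=\frac{w_i}{CWs}\big[\varphi\{y_if_0(x_i)+y_ist\}-\varphi\{y_if_0(x_i)\}\big],\qquad g_i(h)=\varphi_i\{h(x_i)\}.
$$

Each $\varphi_i$ is $1$-Lipschitz and vanishes at zero. The substitution $f=f_0+sh$ gives

$$
\theta Z=\sup_{h\in\mathcal H}\Big[\frac12\sum_i\{\mathrm Eg_i(h)-g_i(h)\}-n\|h\|^2\Big].
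$$

Let $g_i'$ be independent copies of the $g_i$, and let $\sigma_i$ be independent uniform signs. Jensen's inequality, the symmetry of $g_i'-g_i$, and the convexity of $\exp\circ\sup$ give

$$
\begin{aligned}
\mathrm Ee^{\theta Z}&\le\mathrm E\exp\sup_h\Big[\frac12\sum_i\sigma_i\{g_i'(h)-g_i(h)\}-n\|h\|^2\Big]\\
&\le\mathrm E\exp\sup_h\Big[\sum_i\sigma_ig_i(h)-n\|h\|^2\Big].
\end{aligned}
$$

We replace $g_i(h)$ by $h(x_i)$, one index at a time. Fix everything except $\sigma_i$, and collect the other terms in $B(h)$. Define $u$ and $v$ by

$$
\sup_h\{B(h)\pm h(x_i)\}=u\pm v.
$$

Both suprema are finite because of the quadratic term. Then $B(h)+|h(x_i)-v|\le u$ for all $h$, so $B(h)\pm g_i(h)\le u\pm\varphi_i(v)$. Since $|\varphi_i(v)|\le|v|$,

$$
\mathrm E_{\sigma_i}e^{\sup_h\{B(h)+\sigma_ig_i(h)\}}\le e^u\cosh\varphi_i(v)\le e^u\cosh v=\mathrm E_{\sigma_i}e^{\sup_h\{B(h)+\sigma_ih(x_i)\}}.
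$$

After all the replacements, put $S=\sum_i\sigma_i\Phi(x_i)$ and complete the square:

$$
\mathrm Ee^{\theta Z}\le\mathrm E\exp\sup_h\{\langle h,S\rangle-n\|h\|^2\}=\mathrm Ee^{\|S\|^2/(4n)}.
$$

Finally, expand the powers of $\|S\|^2=\sum_{i,j}\sigma_i\sigma_jk(x_i,x_j)$. We have $|k|\le1$, and every mixed moment of the signs lies between zero and the corresponding moment of independent standard normal variables $\xi_i$. Hence $\mathrm E\|S\|^{2r}\le\mathrm E(\sum_i\xi_i)^{2r}$ for all integers $r\ge0$. Summing the exponential series gives $\mathrm Ee^{\theta Z}\le\mathrm Ee^{\xi_1^2/4}=\sqrt2$. □

### A.5. Proof of Theorem 4.2

*Proof.* Put $T=\min\{1,J(\widehat f)\}$. The last assertion follows from Theorem 4.1, since $\kappa\ge1$ and $\psi\le1$. For (4.1), only outcomes with $T>a(\lambda)$ need attention.

By continuity, some $g$ on the segment from $f_\lambda$ to $\widehat f$ has $J(g)=T$. Since $\lambda\|f\|^2\le J(f)$, both $g$ and $f_\lambda$ have norm at most $\beta$. By convexity, the empirical objective is no larger at $g$ than at $f_\lambda$. With $\Delta=\mathcal R_\phi-\widehat{\mathcal R}_\phi$, this says that $T-a(\lambda)\le\Delta(g)-\Delta(f_\lambda)$. Doubling this inequality and using (3.2), we get

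$$
T-a(\lambda)\le2\{\Delta(g)-\Delta(f_\lambda)\}-\lambda\|g-f_\lambda\|^2.\tag{A.1}
$$

For the rest of the proof, replace $\phi$ in (3.1) by

$$
\varphi(t)=\phi[\max\{-\beta,\min(t,\beta)\}]-1.
$$

This leaves the right side of (A.1) unchanged. The function $\varphi$ is $C$-Lipschitz and bounded in absolute value by $C\beta$. Split $\Delta=\Delta_1+\Delta_2+\Delta_3$, where

$$
\begin{aligned}
\Delta_1(f)&=\frac1n\sum_i\{\mathrm EL(\pi^*,F^*,f)-L_i(\pi^*,F^*,f)\},\\
\Delta_2(f)&=\frac1n\sum_i\{L_i(\pi^*,F^*,f)-L_i(\widehat\pi,\widehat F,f)\},\\
\Delta_3(f)&=\frac1n\sum_i\{L_i(\widehat\pi,\widehat F,f)-L_i(\widehat\pi,G_i,f)\}.
\end{aligned}
$$

Each weight in (3.1) is at most $1/c_\ell$, and changes by at most $\delta_\pi/c_\ell^2$ when $\pi^*$ is replaced by $\widehat\pi$. Thus, for $\|f\|\le\beta$,

$$
|\Delta_2(f)|\le C\beta\Big(\frac{\delta_F}{c_\ell}+\frac{2\delta_\pi}{c_\ell^2}\Big)\le\frac{2C\beta(\delta_F+\delta_\pi)}{c_\ell^2}.
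$$

Let $Z_1$ and $Z_3$ be the suprema of Lemma 4.1 for $\Delta_1$ and $\Delta_3$, with $f_0=f_\lambda$ and $\gamma=\lambda/4$. Then (A.1) gives

$$
T-a(\lambda)\le\frac{8C\beta(\delta_F+\delta_\pi)}{c_\ell^2}+2(Z_1+Z_3).\tag{A.2}
$$

The lemma applies to $Z_1$ with $W=2/c_\ell$, so that $\theta=n\lambda c_\ell^2/(64C^2)$. It applies to $Z_3$ conditionally on $D$, because the $G_i$ are then independent with means $\widehat F(\cdot\mid X_{1i},Y_i)$. By the Cauchy–Schwarz inequality,

$$
\mathrm Ee^{\theta(Z_1+Z_3)/2}\le\sqrt2\le e^{1/2}.
$$

Markov's inequality gives $Z_1+Z_3\le(1+4b)/\theta$ with probability at least $1-e^{-2b}$. Substitution in (A.2) proves (4.1). □

### A.6. Proof of Corollary 4.1

*Proof.* By Theorem 4.1 and Remark 4.1, the left side of (4.3) is at most $\min\{1,\mathcal R_\phi(\widehat f)-\mathcal R_\phi^*\}$, and hence at most the left side of (4.1).

(ii) The middle term of (4.1) is $\mathrm O_p(C\lambda^{-1/2}n^{-\rho})$. Since $c_\lambda\ge32C^2/(c_\ell^2\lambda)$, the last term is at most $4(1+4b)c_\lambda/n$. For $b\ge1/5$, this is at most $36c_\lambda b/n$.

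For $b<1/5$, the last term can be replaced by $\min(1,9c_\lambda/n)\le3\sqrt{c_\lambda/n}$, because the left side is at most one. As $C_{1,\lambda}\ge\sqrt{c_\lambda}$, this is bounded by the first term of (4.4) once $c_p\varepsilon^{1/2-p/4}C_{2,p}^{1/2}\ge1/4$.

(iii) For each $b$, the right side of (4.1) tends to zero in probability. The claim follows because $b$ is arbitrary and $\psi$ is nondecreasing and positive on $(0,1]$.

(i) If $a(\lambda)\ge1$, there is nothing to prove. Suppose next that $f_\lambda=0$. By Lemma 3.2, the derivative of $J$ at zero in the direction $h$ is $\phi'(0)\mathrm E\{Yh(X)\}$, and it must vanish for all $h\in\mathcal H$. Universality gives $\mathrm E(Y\mid X)=0$, so every classifier attains the Bayes risk.

In the remaining case, Lemma 4.2(ii) and (4.2) give $\delta_F+\delta_\pi\to0$ in probability. By (4.1) and (3.2), $J(\widehat f)\to a(\lambda)$ and $\widehat f\to f_\lambda$ in probability. Hence

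$$
\mathcal R_\phi(\widehat f)-\mathcal R_\phi^*\longrightarrow a(\lambda)-\lambda\|f_\lambda\|^2<a(\lambda)
$$

in probability. The amount by which the left side of (4.3) exceeds $a(\lambda)$ is therefore zero with probability tending to one. It is thus $\mathrm O_p$ of every positive sequence. □

## Appendix B: Discussion of the rate assumptions

### B.1. Proof of Lemma 4.2

*Proof.* For $\|f\|\le\beta$, the function $u(z)=[\phi\{f(x_1,z)\}-1]/(C\beta)$ satisfies

$$
|u|\le1,\qquad|u(z)-u(z')|\le\|\Phi(x_1,z)-\Phi(x_1,z')\|.
$$

The first bound gives (i).

By uniform continuity of $\Phi$, we can cover $\mathcal X_2$ by finitely many disjoint half-open boxes on which every such $u$ oscillates by at most $\eta$. The probabilities of a box under $\widehat F$ and $F^*$ differ by at most $2^{d_2}\delta_K$. Replacing $u$ by one of its values on each box gives (ii).

For finite $\mathcal X_2$, we can take $\eta=0$. For $d_2=1$, extend $u$ by linear interpolation to the convex hull of $\mathcal X_2$. Integration by parts gives $\delta_F\le\operatorname{Lip}(\Phi)\operatorname{diam}(\mathcal X_2)\delta_K$, which proves (iii). □

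### B.2. Proof of Proposition 4.1

*Proof.* In both examples, $\mathcal X_1$ is a single point and $X_2$ is uniform on $[0,1]$ and independent of $Y$. Take $\mathrm P(Y=1)=2/3$, $\pi^0=1/2$, $F^*=F^0$, the hinge loss $\phi(t)=\max(0,1-t)$, and $q=1$. Condition 1 holds, and $\mathcal R(f)-\mathcal R^*$ is one third of the Lebesgue measure of $\{f<0\}$.

(i) Let $\widehat\pi=\pi^*$ equal $1/2$ for $y=1$ and $1/6$ for $y=-1$. Put $N_j=2^{20j}$. For $N_{j-1}<n\le N_j$, let $\widehat F$ be uniform on the grid $\{1/N_j,2/N_j,\dots,1\}$. Then $\delta_K\le1/n$, so (4.2) holds with $\rho_1=\rho_2=1/2$.

Choose a continuous $u_j:[0,1]\to[-1,1]$ that equals $1$ on this grid and $-1$ outside a set of measure at most $1/j$. Put $e_{2j}=u_j$, $e_{2j-1}(x)=x^{j-1}$, and

$$
k(x,x')=\sum_{l\ge1}4^{-l}e_l(x)e_l(x').
$$

This kernel is continuous and bounded by one. It is universal because $\mathcal H$ contains the polynomials. Its unit ball consists of the functions $\sum_l\alpha_l2^{-l}e_l$ with $\sum_l\alpha_l^2\le1$, so $\|u_j\|\le4^j$. Truncating the series and rounding the coefficients bounds the entropy in the supremum norm by $\mathrm O\{\log^2(1/\eta)\}$. Thus LG's entropy assumption holds for every $p$. With $\lambda=n^{-1/4}$, the right side of (4.3) tends to zero in probability, and $\lambda^{(q+2)/2}n^\rho\to\infty$.

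Inequality (4.1) requires neither Condition. We may therefore apply it, for each $n$, with the deterministic law $\widehat F$ in the role of $F^*$. Both model errors then vanish, and the population risk becomes

$$
\int_0^1\Big\{\frac23\phi(f)+\phi(-f)\Big\}\,dx+\int\Big\{\frac76\phi(f)+\frac12\phi(-f)\Big\}\,d\widehat F.
$$

The first integrand is minimized at $f=-1$ and the second at $f=1$. Testing with $u_j$ bounds the approximation error by $16^j\lambda+1/j\le32\cdot2^{-j}+1/j$, which tends to zero. By (4.1), the excess of this risk at $\widehat f$ tends to zero in probability.

Wherever $\widehat f\ge0$, the first integrand exceeds its minimum by at least $1/3$. The measure of $\{\widehat f\ge0\}$ therefore tends to zero, and $\mathcal R(\widehat f)-\mathcal R^*\to1/3$ in probability.

(ii) Take $\widehat\pi=\pi^*=1/2$, $\widehat F=F^0$, $m=1$, $\lambda=n^{-6}$ and $\rho_1=\rho_2=10$. Use the universal kernel $k(x,x')=\{1+\min(x,x')\}/2$, for which $\|f\|^2=2f(0)^2+2\int(f')^2$. Its unit ball is bounded and uniformly Hölder of order $1/2$, so the entropy bound holds with $p=2$.

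The empirical risk puts weight $1/n$ on each of between $n$ and $2n$ labelled points. Given their labels, these points are independent and uniform. Each complete case contributes both labels. Hence, with probability tending to one, at least a fifth of the labels are negative and all gaps between points exceed $n^{-3}$.

On this event, the piecewise linear interpolant of the labels has zero loss and squared norm $\mathrm O(n^4)$. It follows that $n\widehat{\mathcal R}_\phi(\widehat f)=\mathrm O(1/n)$, so for large $n$ the function $\widehat f$ has the correct sign at every point. By the representer theorem, $\widehat f$ is linear between consecutive points. It is therefore negative on every gap with two negative endpoints. The expected total length of these gaps is at least $1/25-\mathrm o(1)$, which rules out consistency. □

## References

P. L. Bartlett, M. I. Jordan, and J. D. McAuliffe. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101:138–156, 2006.

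V. Kanade, P. Rebeschini, and T. Vaškevičius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461, 2022.

Y. Klochkov and N. Zhivotovskiy. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. In *Advances in Neural Information Processing Systems 34*, 2021.

G. Lecué and P. Rigollet. Optimal learning with Q-aggregation. *The Annals of Statistics*, 42:211–224, 2014.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, Berlin, 1991.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. In *Conference on Learning Theory*, 2015. arXiv:1502.06134.

T. Liu and Y. Goldberg. Kernel machines with missing responses. *Electronic Journal of Statistics*, 14:3766–3820, 2020. arXiv:1806.02865.

T. Liu and Y. Goldberg. Kernel machines with missing covariates. *Electronic Journal of Statistics*, 17:2485–2538, 2023.

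T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677, 2026.

N. Puchkin and N. Zhivotovskiy. Exploring local norms in exp-concave statistical learning. In *Conference on Learning Theory*, 2023. arXiv:2302.10726.

J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89:846–866, 1994.

K. Sridharan, S. Shalev-Shwartz, and N. Srebro. Fast rates for regularized objectives. In *Advances in Neural Information Processing Systems 21*, pages 1545–1552, 2008.

I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, New York, 2008.

I. Steinwart, D. Hush, and C. Scovel. A new concentration result for regularized risk minimizers. In *High Dimensional Probability*, IMS Lecture Notes–Monograph Series 51, pages 260–275, 2006.

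I. Steinwart and C. Scovel. Fast rates for support vector machines using Gaussian kernels. *The Annals of Statistics*, 35:575–607, 2007.

B. Zadrozny, J. Langford, and N. Abe. Cost-sensitive learning by cost-proportionate example weighting. In *Third IEEE International Conference on Data Mining*, pages 435–442, 2003.

Y. Q. Zhao, E. B. Laber, Y. Ning, S. Saha, and B. E. Sands. Efficient augmentation and relaxation learning for individualized treatment rules using observational data. *Journal of Machine Learning Research*, 20, 2019. arXiv:1901.00663.
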